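# Support Stability for Approximate Cross-Validation with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\ell_1$-regularized models, leave-one-out cross-validation (LOOCV) can be approximated cheaply by working on the support of the full-data fit. Stephenson and Broderick (2020) justify this approach for linear and logistic regression by showing that, with high probability, every fold recovers the same support. Their proof checks the hypotheses of a general support recovery theorem on each fold. We give a short, direct proof whose only external inputs are the inequalities of Hoeffding and Bernstein. We show once, for both models, that all the restricted fits lie in a single ball on which no sign changes. A few lines per model then exclude the remaining coordinates. The argument allows larger supports and needs no incoherence assumption for logistic regression. It also identifies a necessary correction: with its explicit beta-min constant, the logistic theorem requires an upper bound on the regularization parameter. We prove that theorem with this bound, which the original proof presupposes, and also without it for a larger constant.

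## 1 Introduction

Exact LOOCV on $N$ data points requires $N$ fits. A common shortcut is to fit once and replace each refit by a linear correction. With an $\ell_1$ penalty, the correction is computed only on the coordinates selected by the full-data fit (Obuchi and Kabashima, 2016; Rad and Maleki, 2020). If deleting a point never changes those coordinates, then the shortcut is exactly as accurate as in a low-dimensional problem.

Stephenson and Broderick (2020), henceforth SB, record this immediate implication as their Theorem 1. The substance of their theory is in their Theorems 2 and 3, which say that the support is indeed stable for linear and logistic regression, even when the dimension is exponential in $N$. Their proof applies the support recovery theorem of Li et al. (2015) to every fold. We know of no other proof of these results.

In what follows, we prove both theorems from the optimality conditions. Section 3 describes the steps that we avoid, Section 4 states the results, and Appendix A contains the whole proof. The linear theorem holds under weaker hypotheses than SB's. The logistic theorem holds with a suitable beta-min constant for every admissible regularization parameter $\lambda$. It holds with SB's explicit constant whenever $\lambda$ is below a fixed positive number. Appendix B shows that the latter claim is false without such a restriction.

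**Earlier work and borrowed ideas.** We use the primal-dual witness method of Wainwright (2009): solve the problem on the true support, then check the other coordinates. Ravikumar et al. (2010) and Li et al. (2015) develop this method beyond the squared loss. Conditioning on the active columns of a random design is also an idea of Wainwright (2009); see Neykov et al. (2016) for single index models. Comparing the optimality conditions of two neighboring problems is standard in the study of algorithmic stability (Bousquet and Elisseeff, 2002).

Apart from SB, the closest results are those of Thakurta and Smith (2013) and Gu and Cai (2026). Motivated by privacy, they use optimality conditions to show that the least-squares Lasso keeps its support when a few observations change. A separate line of work studies approximate LOOCV when the support may change (Wilson et al., 2020; Auddy et al., 2024; Lin et al., 2026). Our contribution is to arrange the witness argument so that no fold needs its own incoherence or Taylor remainder analysis.

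## 2 Overview of approximations

Let $(x_n,y_n)$, $n\in[N]$, be i.i.d., and let $X\in\mathbb R^{N\times D}$ have rows $x_n$. We take $f(z,y)=(z-y)^2/2$ for linear regression and $f(z,y)=\log(1+e^{-yz})$ for logistic regression. Primes denote derivatives in $z$. In both models $0<f''\le 1$. Define

$$
f_n(\theta):=f(x_n^T\theta,y_n),\qquad F:=\frac1N\sum_{n=1}^N f_n,\qquad F^{\setminus n}:=F-\frac1N f_n .
$$

Let $\hat\theta^{\setminus n}$ minimize $F^{\setminus n}+\lambda\|\cdot\|_1$. We treat the full dataset as fold $0$ by setting $f_0:=0$ and $\hat\theta:=\hat\theta^{\setminus 0}$. We write $\nabla_A$ for the coordinates of a gradient in a set $A$.

Let $\hat S:=\operatorname{supp}\hat\theta$. The infinitesimal jackknife and Newton step approximations to $\hat\theta^{\setminus n}$ vanish outside $\hat S$. On $\hat S$ they are

$$
\begin{aligned}
\mathrm{IJ}^{\setminus n}_{\hat S}&:=\hat\theta_{\hat S}+\tfrac1N\big(\nabla^2F(\hat\theta)_{\hat S\hat S}\big)^{-1}\nabla_{\hat S}f_n(\hat\theta),\\
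\mathrm{NS}^{\setminus n}_{\hat S}&:=\hat\theta_{\hat S}+\tfrac1N\big(\nabla^2F^{\setminus n}(\hat\theta)_{\hat S\hat S}\big)^{-1}\nabla_{\hat S}f_n(\hat\theta).
\end{aligned}\tag{1}
$$

## 3 Problems with a fold-by-fold analysis

Applying a general recovery theorem to each fold creates two difficulties.

The first is incoherence. It is assumed for the full dataset but needed for every fold. SB transfer it with a Sherman–Morrison expansion and six concentration events. For linear regression, we instead keep the full-data Hessian in every fold and count the gradient of the deleted point as extra noise. The assumption then applies as it stands.

The second is the Taylor remainder of the logistic loss. For a support of size $s$, Li et al. (2015) control it by requiring $\lambda=O(1/(sK))$, where the third-derivative bound $K$ is here at least of order $s$. SB verify this requirement using the eigenvalues of the summed Hessian, although it concerns the averaged one. With consistent scaling, the requirement conflicts with $\lambda\gtrsim N^{-1/2}$ once $s\gg N^{1/4}$. We do not expand the gradient at all. The residuals of the restricted fit are bounded and independent of the inactive columns, so Hoeffding's inequality applies directly.

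## 4 Approximation quality in high dimensions

Let $\theta^*$ be the true parameter, with support $S$ of size $s$ (SB's $D_{\mathrm{eff}}$). Our target is the following.

**Condition 1.** All the minimizers $\hat\theta^{\setminus n}$ are unique, and for every $n\in[N]$,
$$\operatorname{supp}\mathrm{IJ}^{\setminus n}=\operatorname{supp}\mathrm{NS}^{\setminus n}=\operatorname{supp}\hat\theta^{\setminus n}=S.$$

**Theorem 1.** *Under Condition 1, the vectors $\hat\theta^{\setminus n}$, $\mathrm{IJ}^{\setminus n}$ and $\mathrm{NS}^{\setminus n}$ equal their counterparts computed from $(X_{\cdot,S},y)$ alone, padded with zeros. In particular, the approximation errors equal those of the $s$-dimensional problem.*

We now give assumptions that imply Condition 1, numbered as in SB. The constants $c_x$ and $\alpha$ below are fixed, and everything else may depend on $N$. A random variable $V$ is *$c$-sub-Gaussian* if $\mathbb E\exp(V^2/c^2)\le2$.

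**Assumption 1.** The entries of $X$ are i.i.d. and $c_x$-sub-Gaussian, with mean zero and variance one.

**Assumption 2.** For some $\alpha\in(0,1]$, with probability at least $1-e^{-25}$, the matrix $\nabla^2F(\theta^*)_{SS}$ is invertible and
$$\big\|\nabla^2F(\theta^*)_{S^cS}\big(\nabla^2F(\theta^*)_{SS}\big)^{-1}\big\|_\infty\le1-\alpha .$$

The norm is the largest absolute row sum. The inequality is reversed by a misprint in SB's statement; the form above is the one their proofs use.

**Assumption 3.** $D=o(e^N)$ and $s=o\big([N/\log N]^{1/2}\big)$.

SB require the exponent $2/5$ in place of $1/2$, together with a further joint condition on $s$ and $D$.

The next assumption involves a curvature level $L$. We set $L:=1$ for linear regression. For logistic regression, $L$ is given by Assumption 7.

**Assumption 4.** $\min_{j\in S}|\theta^*_j|>T\sqrt s\,\lambda$ for some $T\ge 2/L$.

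SB's main text calls the multiplier $T_{min}$. Their appendix sets it to $\gamma+4$ divided by their lower bound on the restricted Hessians of the $F^{\setminus n}$, where $\gamma\in(0,1]$. In our scaling this value is at least $4/L$, so their assumption implies ours.

Finally, define
$$\tau:=\sqrt{(25+\log D)/N}.$$

### 4.1 Linear regression

**Assumption 5.** $y_n=x_n^T\theta^*+\varepsilon_n$, where $\varepsilon_n$ is $c_\varepsilon$-sub-Gaussian and $\mathbb E[\varepsilon_nx_n]=0$.

The last requirement holds whenever the noise is independent of the covariates.

**Theorem 2 (Linear regression).** *There is an absolute constant $C$ with the following property. Under Assumptions 1–5, if*
$$\lambda\ge Cc_xc_\varepsilon\tau/\alpha,$$
*then for all large $N$, Condition 1 holds with probability at least $1-3e^{-25}$.*

SB's lower bound on $\lambda$ has an additional positive term and a denominator smaller than $\alpha$, and their failure probability is $26e^{-25}$. So Theorem 2 contains their result.

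### 4.2 Logistic regression

Write $\sigma(z):=1/(1+e^{-z})$.

**Assumption 6.** $y_n\in\{\pm1\}$ and $\Pr[y_n=1\mid x_n]=\sigma(x_n^T\theta^*)$.

**Assumption 7.** For some $L$ bounded away from zero, $\nabla^2F(\theta^*)_{SS}\succeq LI$ with probability at least $1-e^{-25}$.

SB state this bound on the scale of the summed loss, where it is of order $N$. Our $L$ is their bound divided by $N$.

**Theorem 3 (Logistic regression).** *There is an absolute constant $C$ with the following property. Under Assumptions 1, 3, 4, 6 and 7, suppose that*
$$\lambda\ge Cc_x\tau$$
*and that at least one of the following holds:*
$$\text{(i)}\ \ T\ge 5c_x^2/L^2,\qquad\qquad\text{(ii)}\ \ \lambda\le L^{5/2}/(12c_x^4).$$
*Then for all large $N$, Condition 1 holds with probability at least $1-4e^{-25}$.*

Again the lower bound on $\lambda$ is weaker than SB's, and the failure probability is below their $43e^{-25}$. Assumption 2 is not needed.

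Case (i) gives their theorem with a constant $T_{min}$ and no added restriction on $\lambda$. Case (ii) gives it with their explicit $T_{min}$. This case includes every sequence $\lambda\to0$, which is the situation assumed in the last step of their proof. One cannot keep the explicit constant and also leave $\lambda$ unrestricted:

**Proposition 1.** *There is a fixed logistic model with $D=3$ and $s=2$, and there are fixed $\lambda,L>0$, such that:*

1. *Assumptions 1–4, 6 and 7 hold for all large $N$, with $T=5/L$ and $\alpha=1/2$.*
2. *With probability tending to one, every fold has $\nabla^2F^{\setminus n}(\theta^*)_{SS}\succeq LI$, yet no fold recovers $S$.*

## 5 Conclusions and future work

We have derived support stability from three facts about one ball around $\theta^*$: the gradient at its center is small, no single point contributes much to the gradient, and the loss is strongly convex. Incoherence enters once, and only for the full-data linear model.

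Like SB's theorems, ours hold for sufficiently large $N$, and we have not tried to make that threshold small. Sharper bounds in place of Markov's inequality would lower it. It would also be interesting to find an equally short argument for logistic regression with correlated covariates.

## Appendix A Proofs from Section 4

### A.1 Useful results

Directly from the definition, a $c$-sub-Gaussian $V$ satisfies
$$\Pr[|V|>c\sqrt t\,]\le2e^{-t},\qquad \mathbb EV^{2k}\le k!\,c^{2k}.\tag{2}$$

We also use two textbook inequalities (Vershynin, 2018, Theorem 2.6.3, and Theorem 2.8.1 with Lemma 2.7.7). They hold for an absolute constant $C_0\ge1$ and all $t>0$.

- **Hoeffding.** If $V_1,\dots,V_N$ are independent, centered and $c$-sub-Gaussian, and $a\in\mathbb R^N$ is fixed, then $|\sum_m a_mV_m|\le C_0c\|a\|_2\sqrt t$ with probability at least $1-2e^{-t}$.
- **Bernstein.** If the pairs $(U_m,V_m)$ are independent, $U_m$ is $c$-sub-Gaussian, $V_m$ is $c'$-sub-Gaussian, and $\mathbb E[U_mV_m]=0$, then $|\frac1N\sum_mU_mV_m|\le C_0cc'(\sqrt{t/N}+t/N)$ with probability at least $1-2e^{-t}$.

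The usual optimality certificate has a short proof, which we include.

**Lemma 1.** *Let $h$ be convex and twice continuously differentiable. Suppose $g:=-\nabla h(\theta)$ satisfies $\|g\|_\infty\le\lambda$ and $g^T\theta=\lambda\|\theta\|_1$. Then $\theta$ minimizes $h+\lambda\|\cdot\|_1$, and every minimizer vanishes outside $A:=\{d:|g_d|=\lambda\}$. If $\nabla^2h(\theta)_{AA}\succ0$, the minimizer is unique.*

*Proof.* The objective at $\theta'$ minus the objective at $\theta$ equals
$$\big[h(\theta')-h(\theta)-\nabla h(\theta)^T(\theta'-\theta)\big]+\big[\lambda\|\theta'\|_1-g^T\theta'\big].$$
Both brackets are nonnegative. The second is positive unless $\theta'$ vanishes outside $A$. For such $\theta'\ne\theta$, the Hessian condition makes the first positive. ∎

### A.2 Both models: bounds on one ball

For logistic regression, set $\varepsilon_n:=-f'(x_n^T\theta^*,y_n)$, $c_\varepsilon:=2$ and $\alpha:=1$. Then $|\varepsilon_n|\le1$ and $\mathbb E[\varepsilon_n\mid x_n]=0$. So in both models $\varepsilon_n$ is $c_\varepsilon$-sub-Gaussian and $\nabla f_n(\theta^*)=-\varepsilon_nx_n$ has mean zero. Taking $C:=64C_0$ in both theorems gives
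$$\lambda\ge32C_0c_xc_\varepsilon\tau/\alpha.\tag{3}$$
For large $N$, we also have
$$\log(ND)\le2N,\qquad\log(ND)\le N\tau^2\log N.\tag{4}$$

Define
$$\rho:=2\sqrt s\,\lambda/L,\qquad B:=\{\theta:\ \theta_{S^c}=0,\ \|\theta-\theta^*\|_2\le\rho\}.$$
By Assumption 4, every point of $B$ has the same sign pattern as $\theta^*$. We assume $s\ge1$. (If $s=0$, parts (a) and (b) below and Lemma 1 show at once that every fit is zero.)

For logistic regression, we need to know that $B$ is small. Here $f''=q^2$ with $q(z):=1/(2\cosh(z/2))$, and $|zq(z)|\le1$. On the event of Assumption 7,
$$L\|\theta^*\|_2^2\le\theta^{*T}\nabla^2F(\theta^*)\theta^*\le1.$$
Since $\theta^*$ is not random, Assumption 4 gives $Ts\lambda\le\|\theta^*\|_2\le L^{-1/2}$. In case (i), $s\lambda^2\le(s\lambda)^2\le1/(T^2L)$. In case (ii), we use $s\lambda^2\le\lambda\sqrt L/2$. Either way $s\lambda^2\le L^3/(24c_x^4)$. Thus, for logistic regression,
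$$s\rho^2\le1/L,\qquad3c_x^4\rho^2\le L/2.\tag{5}$$

**Lemma 2.** *Take the hypotheses of Theorem 2 or Theorem 3. The following hold simultaneously for all $0\le n\le N$ and $\theta\in B$:*

- *(a) $\|\nabla F(\theta^*)\|_\infty\le\alpha\lambda/8$;*
- *(b) $\frac1N\|\nabla f_n(\theta)\|_\infty\le\alpha\lambda/8$, and $R:=\max_m\|x_{mS}\|_2\le c_x\sqrt{3s\log N}$;*
- *(c) $\nabla^2F^{\setminus n}(\theta)_{SS}\succeq\frac34LI$.*

*The failure probability is at most $e^{-25}+o(1)$ for linear regression and $2e^{-25}+o(1)$ for logistic regression.*

*Proof.* (a) Apply Bernstein's inequality to each coordinate with $t=26+\log D$. For large $N$, $\sqrt{t/N}+t/N\le4\tau$. So (3) gives (a), except with probability $2De^{-t}\le e^{-25}$.

(b) By (2) and a union bound, with probability $1-o(1)$,
$$\max_{m,d}|x_{md}|\le c_x\sqrt{2\log(ND)},\quad\max_{m,\,j\in S}|x_{mj}|\le c_x\sqrt{3\log N},\quad\max_m|\varepsilon_m|\le c_\varepsilon\sqrt{3\log N}.$$
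The bound on $R$ follows. Since $f'$ is 1-Lipschitz, $|f'(x_n^T\theta,y_n)|\le|\varepsilon_n|+R\rho$ on $B$. Hence, by (3) and (4),
$$\frac{\|\nabla f_n(\theta)\|_\infty}{N\lambda}\le\frac{\sqrt{6\log N\log(ND)}}{N}\left(\frac{c_xc_\varepsilon}{\lambda}+\frac{2c_x^2s}{L}\right)=O\left(\frac{\log N}{\sqrt N}+s\sqrt{\frac{\log N}{N}}\right).$$
This tends to zero by Assumption 3.

(c) Let $u$ range over unit vectors supported on $S$. For $k\in\{2,4\}$, define the centered moment tensor $\Gamma_k:=\frac1N\sum_mx_{mS}^{\otimes k}-\mathbb Ex_{1S}^{\otimes k}$. By Cauchy–Schwarz,
$$\sup_u\Big|\frac1N\sum_m(x_m^Tu)^k-\mathbb E(x_1^Tu)^k\Big|\le\|\Gamma_k\|_F .$$
Each of the $s^k$ entries of $\Gamma_k$ has variance $O(1/N)$, by (2) and Hölder's inequality. Since $s^2=o(N)$, Markov's inequality gives $\|\Gamma_2\|_F=o_P(1)$ and $\|\Gamma_4\|_F=o_P(s)$.

For linear regression, $u^T\nabla^2F(\theta)u\ge1-\|\Gamma_2\|_F$, which is at least $(7/8)^2L$ with probability $1-o(1)$.

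For logistic regression, let $M:=\sup_u\frac1N\sum_m(x_m^Tu)^4$. By independence of the entries and (2), which also gives $c_x\ge1$,
$$\mathbb E(x_1^Tu)^4=3+(\mathbb Ex_{11}^4-3)\sum_ju_j^4\le3c_x^4 .$$
So by (5), $\rho^2M\le L/2+o_P(1)$, which is at most $L$ with probability $1-o(1)$. The function $q$ is $\frac18$-Lipschitz. On the event of Assumption 7, the triangle inequality and Cauchy–Schwarz therefore give, for $\theta=\theta^*+\Delta\in B$,
$$
\begin{aligned}
\sqrt{u^T\nabla^2F(\theta)u}&=\Big(\frac1N\sum_mq(x_m^T\theta)^2(x_m^Tu)^2\Big)^{1/2}\\
&\ge\sqrt L-\frac18\Big(\frac1N\sum_m(x_m^T\Delta)^2(x_m^Tu)^2\Big)^{1/2}\ \ge\ \sqrt L-\frac{\rho\sqrt M}{8}\ \ge\ \frac78\sqrt L .
\end{aligned}
$$

In both models, deleting a point lowers $u^T\nabla^2F(\theta)u$ by at most $R^2/N=o(1)$. Since $(7/8)^2>3/4$, part (c) follows. ∎

### A.3 Both models: the coordinates in $S$

For $0\le n\le N$, let $\phi^n$ minimize $F^{\setminus n}+\lambda\|\cdot\|_1$ over $B$, taking the minimizer of least norm if there are several. Each $\phi^n$ is a function of $(X_{\cdot,S},y)$ only.

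**Lemma 3.** *Suppose (a)–(c) hold. Then for all $0\le n\le N$,*
$$\nabla_SF^{\setminus n}(\phi^n)=-\lambda\operatorname{sign}\theta^*_S.\tag{6}$$
*Moreover, Condition 1 holds provided that*
$$\|\nabla_{S^c}F^{\setminus n}(\phi^n)\|_\infty<\lambda\quad\text{for all }0\le n\le N.\tag{7}$$

*Proof.* On $B$, the objective equals the smooth function $G(\theta):=F^{\setminus n}(\theta)+\lambda(\operatorname{sign}\theta^*)^T\theta$. Let $\Delta:=\phi^n-\theta^*$. Optimality over $B$ gives $\nabla G(\phi^n)^T\Delta\le0$. Using (c), and then (a) and (b),
$$\tfrac34L\|\Delta\|_2^2\le\big(\nabla G(\phi^n)-\nabla G(\theta^*)\big)^T\Delta\le-\nabla G(\theta^*)^T\Delta\le\tfrac54\lambda\sqrt s\,\|\Delta\|_2 .$$
So $\|\Delta\|_2\le5\rho/6$. The radius constraint is therefore inactive, which gives (6).

Now assume (7). Lemma 1 with $A=S$ shows that $\phi^n$ is the unique minimizer over $\mathbb R^D$. Thus $\hat\theta^{\setminus n}=\phi^n$ has support $S$ for every $n$, and in particular $\hat S=S$. By (b) and (c), both corrections in (1) have length at most
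$$\frac{\sqrt s\,\lambda/8}{3L/4}=\frac{\rho}{12}.$$
Since $5/6+1/12<1$, both approximations lie in $B$ and so have support $S$. ∎

It remains to check (7) on the event of Lemma 2.

### A.4 Proof of Theorem 2 (Linear regression)

Let $H:=X^TX/N$ be the full-data Hessian, and let $\Delta:=\phi^n-\theta^*$. Since $F$ is quadratic,
$$\nabla F^{\setminus n}(\phi^n)=H\Delta+v,\qquad v:=\nabla F(\theta^*)-\tfrac1N\nabla f_n(\phi^n).$$
By (a) and (b), $\|v\|_\infty\le\alpha\lambda/4$. By (6), $\|(H\Delta)_S\|_\infty\le\lambda+\alpha\lambda/4$. Since $\Delta$ vanishes outside $S$, we have $(H\Delta)_{S^c}=H_{S^cS}H_{SS}^{-1}(H\Delta)_S$. So on the event of Assumption 2, for every $n$,
$$\|\nabla_{S^c}F^{\setminus n}(\phi^n)\|_\infty\le(1-\alpha)\Big(\lambda+\frac{\alpha\lambda}4\Big)+\frac{\alpha\lambda}4\le\Big(1-\frac\alpha2\Big)\lambda .$$
This proves (7). The total failure probability is at most $2e^{-25}+o(1)$. ∎

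### A.5 Proof of Theorem 3 (Logistic regression)

Define residual vectors $r^n\in[-1,1]^N$ by $r^n_m:=f'(x_m^T\phi^n,y_m)\mathbf 1\{m\ne n\}$. Then $\nabla F^{\setminus n}(\phi^n)=X^Tr^n/N$.

We first show that these vectors are close together. Fix $n\ge1$ and let $\delta:=X(\phi^n-\phi^0)$. By (6), $X_{\cdot,S}^T(r^n-r^0)=0$, so $(r^n-r^0)^T\delta=0$. Since $f'$ is nondecreasing and 1-Lipschitz,
$$\sum_{m\ne n}(r^n_m-r^0_m)^2\le\sum_{m\ne n}(r^n_m-r^0_m)\delta_m=r^0_n\delta_n\le2R\rho .$$
By (b) and (5), it follows that $\|r^n-r^0\|_2^2\le1+2R\rho=O(\sqrt{\log N})$, uniformly in $n$.

Now condition on $(X_{\cdot,S},y)$. This fixes every $r^n$ and, by Assumptions 1 and 6, leaves the law of $X_{\cdot,S^c}$ unchanged. For each $d\notin S$, apply Hoeffding's inequality

- to $X_{\cdot,d}^Tr^0$, with $t=26+\log D$;
- to each $X_{\cdot,d}^T(r^n-r^0)$, with $t=2\log(ND)$.

The probability that any of these bounds fails is at most $e^{-25}+2/N$. When they and the bounds of Lemma 2 all hold, $\|r^0\|_2\le\sqrt N$ and (4) give, for every $n$,
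$$
\begin{aligned}
\|\nabla_{S^c}F^{\setminus n}(\phi^n)\|_\infty&\le C_0c_x\left(\sqrt{\frac{26+\log D}N}+\frac{\|r^n-r^0\|_2\sqrt{2\log(ND)}}N\right)\\
&\le C_0c_x\tau\left(\sqrt{\frac{26}{25}}+O\Big(\frac{(\log N)^{3/4}}{\sqrt N}\Big)\right).
\end{aligned}
$$
For large $N$ this is less than $\lambda$, which proves (7). The total failure probability is at most $3e^{-25}+o(1)$. ∎

### A.6 Proof of Theorem 1

Condition 1 gives $S\subseteq\hat S$. By the Sherman–Morrison formula and $f''>0$, the two corrections in (1) are parallel, and they are unequal unless both vanish. So they cannot both cancel a nonzero coordinate of $\hat\theta$, and $\hat S=S$. A unique minimizer over $\mathbb R^D$ that vanishes outside $S$ is also the unique minimizer of the restricted problem. This applies to $\hat\theta$ and to each $\hat\theta^{\setminus n}$. Finally, (1) then involves only $\hat\theta_S$, $X_{\cdot,S}$ and $y$. ∎

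## Appendix B The importance of bounding $\lambda$

This appendix proves Proposition 1. It is not used in the proofs above.

**The model.** Let $t:=10^5$ and $p:=e^{-t}$. Let $\xi_1,\xi_2,\xi_3$ be i.i.d. and symmetric, with $|\xi_j|=2$ with probability $p$ and $|\xi_j|=1$ otherwise. With $\nu:=\sqrt{1+3p}\in[1,2]$, set
$$x:=\xi/\nu,\qquad\theta^*:=\nu\,(t,3t,0),\qquad\lambda:=4p^2,\qquad L:=p^2/2000,$$
and draw $y$ as in Assumption 6. Then $z:=x^T\theta^*=t(\xi_1+3\xi_2)$.

**The assumptions hold.** Assumption 1 holds with $c_x=3$, and Assumption 3 is trivial. Assumption 4 holds with $T=5/L$, because $T\sqrt2\,\lambda=40000\sqrt2<t$.

To bound the population Hessian, keep only the outcomes $(\xi_1,\xi_2)=(-1,1)$ and $(-2,1)$. They have probabilities at least $1/16$ and $p/16$, and they give $z=2t$ and $z=t$. Since $f''\ge e^{-|z|}/4$,
$$\mathbb E\,\nabla^2F(\theta^*)_{SS}\succeq\frac{p^2}{256}\begin{pmatrix}5&-3\\-3&2\end{pmatrix}\succeq\frac{p^2}{1792}\,I .$$
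Also $\mathbb E\,\nabla^2F(\theta^*)_{S^cS}=0$. The law of large numbers now gives Assumptions 2 and 7 for large $N$. The covariates are bounded, so deleting a point changes the Hessian by $O(1/N)$. The same bounds therefore hold in all folds with probability tending to one.

**The support is missed.** Let $be_2$ minimize $F^{\setminus n}+\lambda\|\cdot\|_1$ along the second coordinate axis, and let $g:=-\nabla F^{\setminus n}(be_2)$. Then $|g_2|\le\lambda$ and $g_2b=\lambda|b|$. Comparison with the origin gives $|b|\le(\log2)/\lambda$.

On this fixed interval, the summands of the gradient are bounded and Lipschitz in $b$, so the law of large numbers holds uniformly in $b$ and $n$. Since $f'(z,y)=\sigma(z)-\mathbf 1\{y=1\}$ and the coordinates of $x$ are independent and centered, we obtain, in probability,
$$g_3\to0,\qquad g_1\to\mathbb E[x_1\sigma(z)].$$
Now $z$ has the sign of $\xi_2$, and $|z|\ge(3-|\xi_1|)t$. Hence
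$$\big|\mathbb E[x_1\sigma(z)]\big|=\Big|\mathbb E\big[x_1\big(\sigma(z)-\mathbf 1\{\xi_2>0\}\big)\big]\Big|\le\mathbb E\big[|\xi_1|e^{-(3-|\xi_1|)t}\big]\le3p^2<\lambda .$$
With probability tending to one, Lemma 1 therefore shows that in every fold, every minimizer has first coordinate zero. Since $1\in S$, no fold recovers $S$. ∎
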